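\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{regular}{Regular Conditions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Bias of the Unified Policy Gradient: a short proof along a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy gradient (PG) can be estimated by running a model for $n$ steps and closing the return with a learned Q-value function. Guan \emph{et al.} bounded the bias of this unified PG in terms of the model error, the approximation error and the state noise, and based the mixed policy gradient algorithm on that bound. Their proof compares products of Jacobians along a true and a predicted trajectory. This paper proves the theorem without that comparison. We subtract Bellman equations along one trajectory, which follows the model for $n$ steps and the environment afterwards, and differentiate only when the rewards have cancelled. The model and the noise leave terms of the same form, so one chain-rule inequality bounds both. The argument treats all $n\ge0$ together and gives a stronger result: the model term $n(\gamma c_m n)^n$ is replaced by a term that is bounded in $n$ and linear in the one-step model errors.
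\end{abstract}

\section{Introduction}
In reinforcement learning with continuous actions, a deterministic policy is commonly improved along the action gradient of its Q-value function \cite{silver}. That function is unknown, so the policy gradient (PG) has to be estimated. Data-driven methods differentiate a learned Q-value function, and model-driven methods differentiate a return predicted by a model. Guan \emph{et al.} (2021) placed both in one family, the unified PG, indexed by the number $n$ of model steps \cite{guan}. Their main theorem \cite[Theorem 2]{guan} bounds its bias and guides the weights of their mixed policy gradient (MPG) algorithm. Related analyses fall into two groups, according to whether they bound gradients or values.

Gradient bounds usually compare two trajectories. Clavera \emph{et al.} (2020) split the error into a reward part and a terminal part, and controlled both through a recursion for the difference between the true and predicted state sensitivities \cite{clavera}. Li \emph{et al.} (2022) showed how the error in the model's derivative affects policy optimization \cite{li}. Zhang \emph{et al.} (2023) bounded the bias through the discrepancy between Jacobians on true and predicted rollouts \cite{zhang}, and a recent analysis compares the two rollouts for contracting closed-loop systems \cite{piano}. The bounds in \cite{clavera,zhang,piano} concern a different estimator, in which the policy parameters are differentiated throughout the rollout. For the theorem of Guan \emph{et al.}, the only proof we know is the original one. It uses one lemma for the noise and a second lemma with six estimates, for rewards and for values at zero, one and more steps. The longest of them expands a difference of two Jacobian products binomially.

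Value bounds have shorter proofs. Luo \emph{et al.} (2019) wrote the difference between the values of two models as a discounted sum of one-step discrepancies \cite[Lemma 4.3]{luo}, in the manner of Kakade and Langford (2002) \cite{kakade}. Xiao \emph{et al.} (2019) used a finite-horizon telescoping sum for returns that end in a learned value function \cite{xiao}. Guan \emph{et al.} themselves differentiated the sum of Luo \emph{et al.}, but only to handle the noise.

The telescoping idea in this paper comes from these works. Our observation is that, on a suitable trajectory, it also handles the model error, which is the laborious part of \cite{guan}. The contributions are as follows.

1) We prove the bias theorem from one finite identity and one chain-rule inequality. The proof estimates no reward gradient and no difference of Jacobian products, and it uses no lemma of \cite{guan}.

2) We obtain an explicit bound that is stronger than the original one. It stays bounded as $n$ grows, and it is linear in each source of error.

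3) We give two examples that settle how the order notation and the conditions of the original statement have to be read.

\section{Notations and Preliminaries}
\subsection{Notations}
\begin{enumerate}
\item $s\in\mathcal S$, $a\in\mathcal A$: state and action, in Euclidean spaces
\item $r(s,a)$, $\gamma\in(0,1)$: reward and discount factor
\item $p(s,a)$, $f(s,a)$: deterministic dynamics and model
\item $\delta=p-f$: one-step model error
\item $\epsilon$, $\sigma=\E\norm{\epsilon}<\infty$: state noise and its mean norm
\item $\pi=\pi_\theta$, $Q_\omega$: policy and learned Q-value function
\item $q$, $q^\epsilon$: Q-value functions of $\pi$ under $p$ and under $p+\epsilon$
\item $\bar h(s)=h(s,\pi(s))$: closed-loop form of a map $h(s,a)$
\item $\bar f^{\,k}$, $\bar p^{\,k}$: $k$-fold compositions, the identity if $k=0$
\item $\nabla$, $\norm{\cdot}$: gradient or transposed Jacobian, Euclidean norm or its operator norm
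\end{enumerate}

\subsection{Preliminaries}
The setting is that of \cite{guan}. All maps are differentiable. The noise is drawn independently at each step from a fixed law, with $p(s,a)+\epsilon\in\mathcal S$. Let $(s_k,a_k)$ and $(\hat s_k,\hat a_k)$ be the trajectories under $p$ and $f$ that start from $(s,a)$ at $k=0$ and then follow $\pi$. The $n$-step predicted return is
\[
G_n(s,a)=\sum_{k=0}^{n-1}\gamma^k r(\hat s_k,\hat a_k)+\gamma^nQ_\omega(\hat s_n,\hat a_n).
\]
In particular $G_0=Q_\omega$. Splitting off the first reward gives three Bellman equations between functions of $(s,a)$:
\begin{subequations}
\begin{align}
G_{n+1}&=r+\gamma\,\bar G_n(f),\label{eq.G}\\
q^\epsilon&=r+\gamma\,\E_\epsilon\,\bar q^\epsilon(p+\epsilon),\label{eq.qe}\\
q&=r+\gamma\,\bar q(p).\label{eq.q}
\end{align}
\end{subequations}

The true PG \cite{silver} and the unified PG \cite{guan} are
\begin{align*}
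\nabla_\theta J&=\E_s\big\{\nabla_\theta\pi(s)\,\nabla_aq(s,a)|_{a=\pi(s)}\big\},\\
\nabla_\theta J_n&=\E_s\big\{\nabla_\theta\pi(s)\,\nabla_aG_n(s,a)|_{a=\pi(s)}\big\}.
\end{align*}
In both, $s$ follows the discounted visiting distribution of $\pi$. We normalize it to mass one; without normalization, every bound gains the factor $1/(1-\gamma)$. With $B_{\nabla\theta}=\sup_s\norm{\nabla_\theta\pi(s)}$, subtraction gives
\begin{equation}\label{eq.reduction}
\norm{\nabla_\theta J_n-\nabla_\theta J}\le B_{\nabla\theta}\sup_{s,a}\norm{\nabla_a(G_n-q)}.
\end{equation}
This first step is also taken in \cite{guan} and in \cite[Proposition 3.1]{doro}.

\section{Bias of the Unified Policy Gradient}
This section first decomposes $G_n-q$ into its sources of error, and then states the resulting bound on the bias.

\subsection{Model/Data error decomposition}
Fix $n\ge0$. Define the \emph{switched trajectory} by $z_0=(s,a)$ and, for $k\ge1$,
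\[
z_k=(x_k,\pi(x_k)),\qquad
x_k=\begin{cases}f(z_{k-1}),&k\le n,\\ p(z_{k-1}),&k>n.\end{cases}
\]
Along it, the one-step effects of the model and of the noise are
\begin{align*}
M_k&=\bar q(x_k)-\bar q\big(x_k+\delta(z_{k-1})\big),&&1\le k\le n,\\
N_k&=\E_\epsilon\big\{\bar q^\epsilon(x_k+\epsilon)-\bar q^\epsilon(x_k)\big\},&&k>n.
\end{align*}

\begin{lemma}\label{lem}
For all $K>n\ge0$ and all $z_0\in\mathcal S\times\mathcal A$,
\begin{equation}\label{eq.identity}
\begin{aligned}
(G_n-q)(z_0)={}&\sum_{k=1}^{n}\gamma^kM_k+\gamma^n(Q_\omega-q^\epsilon)(z_n)\\
&+\sum_{k=n+1}^{K}\gamma^kN_k+\gamma^K(q^\epsilon-q)(z_K).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{app.lemma}.
\end{proof}

Thus the model contributes up to step $n$, the approximation error at step $n$, and the noise after step $n$. Each $M_k$ and $N_k$ records how one fixed function changes when its argument is shifted. This is why a single estimate covers both sums.

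\subsection{Upper bound of the bias}
The errors are measured by the two conditions of \cite{guan}.

\begin{condition}\label{cond.model}
There is a constant $c_m\ge0$ such that $\norm{s_i-\hat s_i}\le c_mi$ for every starting pair and every $i\ge1$.
\end{condition}

We need only the case $i=1$, which says that $\norm{\delta}\le c_m$.

\begin{condition}\label{cond.data}
The following two quantities are finite:
\[
B_{qs}=\sup_s\norm{\nabla(\bar Q_\omega-\bar q^\epsilon)},\quad
B_{qa}=\sup_{s,a}\norm{\nabla_a(Q_\omega-q^\epsilon)}.
\]
\end{condition}

Appendix \ref{app.regular} lists those regular conditions of \cite{guan} that we use. In terms of their constants, put
\begin{align*}
\Lambda&=\max\{B_{\nabla fa},B_{\nabla pa}\}\max\{1,B_{\nabla fs}\}\max\{1,B_{\nabla ps}\},\\
\mu&=\Lambda L_{\nabla q}\,c_m+B_{\nabla qs}\max\{B_{\nabla\delta a},\Lambda B_{\nabla\delta s}\},\\
\nu&=\Lambda L_{\nabla q^\epsilon}\,\sigma,\\
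\kappa_0&=B_{qa},\qquad\kappa_n=\Lambda B_{qs}\quad(n\ge1).
\end{align*}
Here $\Lambda$ bounds the sensitivity of a state to the first action, while $\mu$, $\nu$ and $\kappa_n$ measure the model error, the noise and the approximation error.

\begin{theorem}\label{thm}
Assume Conditions \ref{cond.model} and \ref{cond.data} and the regular conditions of Appendix \ref{app.regular}. For every $n\ge0$,
\begin{equation}\label{eq.main}
\begin{aligned}
&\norm{\nabla_\theta J_n-\nabla_\theta J}\\
&\quad\le B_{\nabla\theta}\Big[\frac{\gamma}{1-\gamma}\big((1-\gamma^n)\mu+\gamma^n\nu\big)+\gamma^n\kappa_n\Big].
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq.original}
\begin{aligned}
&\norm{\nabla_\theta J_n-\nabla_\theta J}\\
&\quad\le\begin{cases}
C_1\,n(\gamma c_mn)^n+C_2\,\gamma^n(B_{qs}+\sigma),&n\ge1,\\
C_2\,(B_{qa}+\sigma),&n=0,
\end{cases}
\end{aligned}
\end{equation}
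where $C_2$ depends only on $\gamma$ and the constants of the regular conditions, and $C_1$ depends only on these and $c_m$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app.theorem}.
\end{proof}

Inequality \eqref{eq.original} is Theorem 2 of \cite{guan} with its constants displayed. That paper writes $o(X)$ for a constant multiple of $X$, and the constant may depend on $c_m$. For instance, the proof of its Lemma 2 abbreviates $L_{\nabla r}B_{\nabla fa}c_m+B_{\nabla rs}B_{\nabla\delta a}$ to $o(c_m)$. The statement also holds with a true little-$o$ as $n\to\infty$ for fixed $c_m>0$, since \eqref{eq.main} stays bounded while $n(\gamma c_mn)^n$ diverges.

Inequality \eqref{eq.main} says more. Bounding each reward gradient separately would also give a constant independent of $n$, but that constant would not shrink as the model improves. The model term in \eqref{eq.main} tends to zero linearly with $c_m$, $B_{\nabla\delta a}$ and $B_{\nabla\delta s}$, uniformly in $n$.

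\subsection{Consequence for the mixed policy gradient}
MPG uses $w\nabla_\theta J_0+(1-w)\nabla_\theta J_H$ for a horizon $H$ and a weight $w\in[0,1]$. By the triangle inequality, its bias is at most the same weighted average of \eqref{eq.main} at $n=0$ and $n=H$. The trade-off behind the algorithm remains: a rollout discounts the data errors by $\gamma^H$ and admits the model error with the factor $1-\gamma^H$. Under the conditions of \cite{guan}, however, the bias cannot grow exponentially with $H$. This relies on their assumption that closed-loop sensitivities are bounded uniformly in time, and we make no such claim without it.

\section{Examples}\label{sec.examples}
The proof does not use these examples. They show that the stricter readings of the original statement are false. In both, $\mathcal A=\mathbb R$, $\epsilon=0$, and the policy $\pi_\theta\equiv\theta$ is taken at $\theta=0$.

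\subsection{The order notation}
Let $\mathcal S=\mathbb R$, $p=0$ and $r(s,a)=s$, so that $q(s,a)=s$. For $\alpha,\beta,c>0$, take
\[
f(s,a)=c\sin(\beta a/c),\qquad Q_\omega(s,a)=s+\alpha a.
\]
Then $c_m=c$, $\mu=B_{\nabla\delta a}=\beta$, $B_{qa}=\alpha$ and $B_{qs}=0$. For $n\ge1$ we have $G_n=s+\gamma f$. Hence the bias is $\alpha$ at $n=0$ and $\gamma\beta$ at every $n\ge1$, and \eqref{eq.main} is an equality for $n=0,1$.

In particular, the bias at $n=0$ is not little-$o$ of $B_{qa}$. Next let $\beta=c\to0$, which keeps all regularity constants bounded. At $n=2$ the bias is $\gamma c$, whereas $n(\gamma c_mn)^n=8\gamma^2c^2$. So $C_1$ cannot be chosen uniformly in $c_m$.

\subsection{The sensitivity condition}
Let $s=(s^{(1)},s^{(2)},s^{(3)})\in\mathbb R^3$, $r=0$, $Q_\omega(s,a)=s^{(1)}$ and
\[
f(s,a)=p(s,a)=(s^{(2)}s^{(3)},\,a,\,s^{(3)}).
\]
For $k\ge2$ we have $\bar f^{\,k}(s)=(0,0,s^{(3)})$. All conditions of \cite{guan} therefore hold if the sensitivities are required to be bounded only for $k\ge2$. But $G_2=\gamma^2as^{(3)}$, so the bias for $n=2$ from the initial state $(0,0,y)$ is $\gamma^2|y|$. It is unbounded in $y$, although no constant in the conditions depends on $y$. The sensitivity bounds must therefore include $k=1$.

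\section{Conclusion}
We gave a short proof of the bias theorem that underlies MPG. Subtracting Bellman equations along a switched trajectory cancels the rewards and separates the three sources of error. Differentiating afterwards takes one inequality and two geometric sums. The resulting bound implies the original theorem for every horizon, and its model term is bounded in the horizon and linear in the one-step model errors.

\appendices
\section{Proofs}
\subsection{Regular conditions}\label{app.regular}
The following assumptions, and the names of their constants, come from \cite{guan}. Its other regular conditions are not needed, among them the Lipschitz continuity of $\nabla\bar f$, $\nabla\bar r$ and $\nabla\bar Q_\omega$.

\begin{regular}[Continuity]
The function $\bar q^\epsilon$ is Lipschitz. The gradients $\nabla\bar q$ and $\nabla\bar q^\epsilon$ are Lipschitz with constants $L_{\nabla q}$ and $L_{\nabla q^\epsilon}$.
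\end{regular}

\begin{regular}[Boundedness]
The constant $B_{\nabla\theta}$ is finite, and so are the following suprema over all $s$, $a$ and $k\ge1$:
\begin{align*}
B_{\nabla qs}&=\sup\norm{\nabla\bar q},&B_{\nabla q^\epsilon s}&=\sup\norm{\nabla\bar q^\epsilon},\\
B_{\nabla\delta a}&=\sup\norm{\nabla_a\delta},&B_{\nabla\delta s}&=\sup\norm{\nabla\bar\delta},\\
B_{\nabla fa}&=\sup\norm{\nabla_af},&B_{\nabla fs}&=\sup\norm{\nabla\bar f^{\,k}},\\
B_{\nabla pa}&=\sup\norm{\nabla_ap},&B_{\nabla ps}&=\sup\norm{\nabla\bar p^{\,k}}.
\end{align*}
\end{regular}

As printed in \cite{guan}, the suprema $B_{\nabla fs}$ and $B_{\nabla ps}$ start from two steps, but the proofs of both lemmas there apply them to a single step as well. We follow those proofs. Section \ref{sec.examples} shows that the theorem would otherwise be false.

\subsection{Proof of Lemma \ref{lem}}\label{app.lemma}
Put $D_k=(G_{n-k}-q)(z_k)$ for $0\le k\le n$, and $E_k=(q^\epsilon-q)(z_k)$ for $k\ge n$. Subtract \eqref{eq.q} from \eqref{eq.G} and from \eqref{eq.qe} at the point $z_{k-1}$. The reward cancels. Since $p(z_{k-1})$ equals $x_k+\delta(z_{k-1})$ for $k\le n$ and $x_k$ for $k>n$, we get
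\begin{align*}
D_{k-1}&=\gamma(M_k+D_k),&&1\le k\le n,\\
E_{k-1}&=\gamma(N_k+E_k),&&k>n.
\end{align*}
Unroll the first recursion from $D_0$ to $D_n$, substitute $D_n=(Q_\omega-q^\epsilon)(z_n)+E_n$, and unroll the second from $E_n$ to $E_K$. This gives \eqref{eq.identity}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm}}\label{app.theorem}
Fix $s$ and regard the switched trajectory as a function of $a$. Each $x_k$ has the form $\bar p^{\,j}(\bar f^{\,i}(g(s,a)))$ with $g\in\{f,p\}$ and $i,j\ge0$. Hence $\norm{\nabla_ax_k}\le\Lambda$.

Suppose that $\nabla v$ is $L$-Lipschitz and bounded by $B$, and that a shift $e$ is differentiable in $a$. By the chain rule, the gradient in $a$ of $v(x_k+e)-v(x_k)$ is
\[
\nabla_ax_k\,\big[\nabla v(x_k+e)-\nabla v(x_k)\big]+\nabla_ae\,\nabla v(x_k+e),
\]
and so
\begin{equation}\label{eq.shift}
\norm{\nabla_a[v(x_k+e)-v(x_k)]}\le\Lambda L\norm{e}+B\norm{\nabla_ae}.
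\end{equation}
Now differentiate the four parts of the finite identity \eqref{eq.identity}.

\emph{Model.} The shift $e=\delta(z_{k-1})$ satisfies $\norm{e}\le c_m$. Also, $\norm{\nabla_ae}$ is at most $B_{\nabla\delta a}$ if $k=1$, and at most $\Lambda B_{\nabla\delta s}$ otherwise. So \eqref{eq.shift} with $v=\bar q$ gives $\norm{\nabla_aM_k}\le\mu$.

\emph{Noise.} The shift $e=\epsilon$ does not depend on $a$, so \eqref{eq.shift} with $v=\bar q^\epsilon$ gives $\norm{\nabla_aN_k}\le\nu$. We may differentiate under $\E_\epsilon$ by dominated convergence, because $\bar q^\epsilon$ is Lipschitz.

\emph{Approximation.} By Condition \ref{cond.data}, the gradient in $a$ of $(Q_\omega-q^\epsilon)(z_n)$ has norm at most $\kappa_n$.

\emph{Remainder.} The gradient of the last term has norm at most $\gamma^K\Lambda(B_{\nabla q^\epsilon s}+B_{\nabla qs})$, which tends to zero as $K\to\infty$.

Adding these bounds and letting $K\to\infty$ yields
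\[
\norm{\nabla_a(G_n-q)}\le\mu\sum_{k=1}^n\gamma^k+\gamma^n\kappa_n+\nu\sum_{k>n}\gamma^k.
\]
Together with \eqref{eq.reduction}, this is \eqref{eq.main}.

It remains to read off \eqref{eq.original}. The terms containing $\nu$ and $\kappa_n$ are covered by
\[
C_2=B_{\nabla\theta}\max\{1,\ \Lambda,\ \gamma\Lambda L_{\nabla q^\epsilon}/(1-\gamma)\}.
\]
The term containing $\mu$ vanishes if $n=0$. It also vanishes if $c_m=0$, since then $\delta\equiv0$ and $\mu=0$. Otherwise, the inequality $\ln y\ge-1/y$ at $y=\gamma c_mn$ gives $n(\gamma c_mn)^n\ge\exp(-1/(\gamma c_m))$. That term is therefore covered by
\[
C_1=\frac{\gamma B_{\nabla\theta}\,\mu}{1-\gamma}\exp\Big(\frac1{\gamma c_m}\Big).
\]
This proves \eqref{eq.original}.\hfill$\square$

\end{document}
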